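# The Optimal Regret of the Warm-starting Sequential Selection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Warm-starting Sequential Selection Problem* (WSSP) of Fekom, Vayatis and Kalogeratos, $b$ jobs are held by *referents*, $r$ of whom resign, and the team is updated online from $n$ candidates so as to minimize its sum of ranks. Their main theorem approximates the regret of a cutoff policy when the referents have medium quality. We determine the least regret over *all* policies. Our closed-form formula covers every number of resignations and a family of reference sets spanning the range of qualities. It is asymptotically exact as $b\to\infty$, uniformly in $n\ge 2b$, and an explicit policy attains it. When $n$ and $b-r$ are proportional to $b$, the optimal regret is linear in $b$, with an explicit constant. At medium quality, the cutoff policy loses order $b^2$ for every cutoff. In the cold-start limit we obtain the expansion $b\ln b+C_*b+o(b)$, with $C_*\approx0.565$.

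## 1 Introduction

The secretary problem [11] asks a *decision maker* (DM) to choose among randomly ordered candidates, using only comparisons and answering each candidate on the spot. With a single job, she can keep the expected rank of her choice bounded, however many candidates there are [4]. With several jobs, a natural criterion is the *regret*: the expected excess of the selected ranks over those of the best team in hindsight.

Fekom, Vayatis and Kalogeratos [6] added an existing team to this picture. Its members serve as points of comparison, and those who have not resigned can keep their jobs. Their *Cutoff-based Cost Minimization* (CCM) policy rejects an initial segment of candidates and then applies a threshold. Their Theorem 1 gives approximate formulas for its threshold, its number of hires and its regret, at quality $q=1/2$.

***Motivation and contribution.*** That theorem does not say how small the regret can be, and other qualities are reached in [6] through a translation rule supported by simulations. We prove the following.

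1. The optimal regret is given by one explicit formula, with an error bound valid for all $n\ge b$ and all $r$ (Theorem 1). The theorem contains the medium-quality model of [6] and extends to referents with any regular quality profile.
2. A policy that we call *Rank Balancing* (RB) attains the formula. We also determine its threshold and its number of hires.
3. At medium quality and for $n\ge2b$, CCM has regret of order at least $b^2$ for every cutoff (Proposition 3). In comparison, for $n=2b$ and $r=0$ the optimum is $(\frac38\ln3-\frac16+o(1))b$.
4. In the cold-start limit we determine the regret up to $o(b)$ (Theorem 2).

Sec. 2 reviews earlier work, Sec. 3 fixes the setting, and Sec. 4 defines the policy. The results are stated in Secs. 5 and 6 and proved in the Appendix.

## 2 Related work

The closest works are [6] and its sequel [7]. The latter solves a score-based WSSP with known score distribution by dynamic programming. It also proposes a rank-based adaptation, which rescales relative ranks and is evaluated by simulation. Neither paper bounds the optimal rank regret.

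Without referents, Chow, Moriguti, Robbins and Samuels [4] proved that the least expected rank of one choice among $n$ tends to $3.8695\ldots$. We use the consequence that it is bounded in $n$. For $b$ choices, Ajtai, Megiddo and Waarts [1] obtained expected rank sum $b^2/2+O(b^{3/2}\log b)$. Goldenshluger, Malinovsky and Zeevi [9] compute the optimum for given $n,b$ through sequential assignment [5]. That reduction does not cover available referents, whose estimated ranks change with every interview.

When scores are observed and summed, the regret is bounded for finitely supported distributions [2] and logarithmic for regular continuous ones [12, 3]. Recent work treats distributions with gaps [15] and worst-case scores in random order [13].

We borrow several ideas from this literature. Our rule is of the usual re-solving type, and the telescoping in Proposition 1 is the *compensated coupling* of Vera and Banerjee [14]. Bray [3] writes the loss of one decision as a squared threshold error, uses empirical-process bounds that are uniform in the inventory, and splits the inventory into martingale and drift. He also controls an optimal policy through its regret. Our task is to carry out such an analysis from comparisons alone, in the presence of referents, without losing a constant factor in either bound.

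## 3 The warm-starting setting

***Notations.*** We write $\|X\|_\nu=(\mathbb E|X|^\nu)^{1/\nu}$. Constants in $O(\cdot)$, $\lesssim$, $\asymp$, and the generic constant $C$, depend only on the number $L$ of Assumption 3 and on the moment order $\nu$. Any further dependence is shown by a subscript.

***Description of the process.*** The referents come from a *pool* of $m\ge b$ people interviewed in the past. Put $N=m+n$ and $a=b-r$, where $n\ge b\ge1$ and $0\le r\le b$.

**Assumption 1** (Arrivals). The pool and the $n$ candidates are ordered uniformly at random. The referents are the pool members with prescribed ranks $u_1<\dots<u_b$ in the pool. An independent uniform set of $r$ referents resigns, and the other $a$ are *available*.

**Assumption 2** (Decisions). The DM knows the parameters, the resignations, and the relative order of everyone interviewed so far. Each candidate is irrevocably hired or rejected on arrival. The total number of hires must lie between $r$ and $b$. The remaining jobs stay with the best available referents.

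**Definition 1** (Regret). Final ranks are taken among the $b$ referents and the $n$ candidates, rank 1 being best. The regret $\Phi$ of a policy is the expected rank sum of its team, minus the expected rank sum of the best $b$ among the available referents and the candidates. Its minimum over all policies is $\Phi^*$.

For $m=b$ the pool is the reference set, and this is the medium-quality model of [6]. The problem is finite, so it suffices to consider deterministic policies. In the analysis, the order is generated by independent uniform scores on $[0,1]$, **small scores being better**. The DM never sees these scores.

## 4 The proposed Rank Balancing policy

Let $\tilde A_j$ be the number of hires among the first $j$ candidates. At step $j$, write
$$f=n-j,\qquad s=m+j,\qquad k=b-\tilde A_{j-1}.$$
The index $j$ is omitted when clear. A policy is feasible exactly when it maintains $0\le k\le f+1+a$.

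The rule compares $k$ with a forecast of the candidate's position among those who can still get a job. Let $a(h)$ be the number of available referents among the best $h$ of the $s-1$ people already seen.

**Definition 2** (Acceptance threshold). Put $\mu_0=0$ and
$$\mu_h=a(h-1)+\frac{(f+1)h}{s},\qquad 1\le h\le s .$$
The threshold is the largest $h$ with $\mu_h\le k$.

The sequence $\mu_h$ increases strictly from $0$ to $f+1+a$. Hence the rule rejects when $k=0$ and hires when $k=f+1+a$, as feasibility requires.

**Algorithm 1** (RB). Set $J=n$ if $a>n/b$, and $J=n-\lfloor n/b\rfloor$ otherwise.

- *Balancing phase.* At each step $j\le J$, hire the candidate if his relative rank $h$ among the $s$ people seen satisfies $\mu_h\le k$.
- *Closing phase (only if $J<n$).* Suppose $k$ jobs and $l=n-J$ candidates remain. If $k>l$, hire them all. If $1\le k\le l$, form $k$ disjoint blocks of $\lfloor l/k\rfloor$ candidates, and hire one from each by the rule of [4].

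## 5 The optimal regret

### 5.1 Modelling the quality

**Assumption 3** (Profile). For some $L\ge1$ there is an $L$-Lipschitz probability density $g$ on $[0,1]$, with $1/L\le g\le L$ and distribution function $G$, such that
$$\big|\#\{i:u_i\le u\}-bG(u/m)\big|\le L\qquad(0\le u\le m).$$

For $m=b$ this holds with $g=1$ and $L=1$. Any such density can be realized when $m\ge Lb$, by taking $u_i=\lceil mG^{-1}(i/b)\rceil$.

The quality in [6] is $q=1-(\bar X-1)/(n+b-1)$, where $\bar X$ is the referents' mean final rank. Here
$$\mathbb E\bar X=\frac{b+1}2+n\Big(\int_0^1xg(x)\,dx+O(1/b)\Big),$$
so varying $g$ sweeps out the interior of the range of possible qualities. Algorithm 1 uses neither $g$ nor $q$.

Define $p\in(0,1]$, $\alpha$ and $\beta$ by
$$np+aG(p)=b,\qquad \alpha=a\,g(p),\qquad\beta=b\,g(p).$$
Thus $p$ is the typical score of the last member of the offline team, and $b/((1+L)n)\le p\le b/n$.

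### 5.2 Comparison with the offline selection

Fix any policy and a step $j$. Let $\mathcal F$ be the DM's information before the interview. Let $h_j$ be the number of relative ranks at which she would hire, so that $\pi=h_j/s$ is her conditional hiring probability.

Call the available referents and the $f$ future candidates the *reserve*, and define:

- $P(x)$, the number of reserve scores at most $x$;
- $R(x)$, the number of scores at most $x$ among all referents and all candidates other than $j$;
- $T$, the $k$-th smallest reserve score, with $T=0$ if $k=0$ and $T=1$ if $k=f+1+a$;
- $H$, the $h_j$-th smallest of the $s-1$ earlier scores, with $H=0$ if $h_j=0$ and $H=1$ if $h_j=s$.

**Proposition 1.** *Let*
$$\Lambda=\int_{\min(H,T)}^{\max(H,T)}\big(|R(x)-R(T)|+\mathbf 1\{x>T\}\big)\,dx,\qquad \ell_j=\mathbb E\Lambda .$$
*The regret is a sum of $n$ expected one-step losses. The $j$-th is at least $\ell_j$, with equality if the policy hires exactly at the relative ranks $1,\dots,h_j$.*

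The next lemma controls the number of hires of an arbitrary policy. Put
$$\bar P(x)=(f+1)x+aG(x),\qquad z=\bar P^{-1}(k),\qquad M=f+1+La,$$
$$e_j=k-\bar P(p)=(j-1)p-\tilde A_{j-1},\qquad \zeta_j=\big(|\pi-z|-\tfrac14|z-p|\big)^+ .$$

**Lemma 1.** *For every policy, every even $\nu\ge2$ and every $j\le\min(J+1,n)$,*
$$\|e_j\|_\nu\lesssim\sqrt{pM_j}+\sum_{i<j}(M_j/M_i)^{2/3}\|\zeta_i\|_\nu .$$

### 5.3 Optimal regret and main parameters of the process

Define
$$\Psi=\frac{p(1-p)(n+\beta)}2\left[\frac{N^2}{(N+\alpha)^2}\ln\frac{N(n+\alpha)}{\max(m,\frac nb)\max(\alpha,\frac nb)}-\frac{Nn}{(N+\alpha)(n+\alpha)}\right].$$

**Theorem 1.** *Under Assumptions 1–3, the following hold for all $n,b,r,m$.*

- *Acceptance threshold of RB: for $j\le J$,*
$$\|\pi_j-p\|_2\lesssim\sqrt{\frac p{\min(m+j,\;n-j+1+a)}}.$$
- *Number of hires of RB:*
$$\|\tilde A_n-np\|_2\lesssim\sqrt{1+pa}.$$
- *Regret of RB and optimal regret:*
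$$\Psi-\frac{Cb}{(1+pa)^{1/12}}\;\le\;\Phi^*\;\le\;\Phi(\mathrm{RB})\;\le\;\Psi+\frac{Cb}{(1+pa)^{1/6}}.$$

*In particular, for fixed $L$, both $\Phi^*/\Psi$ and $\Phi(\mathrm{RB})/\Psi$ tend to $1$ as $b\to\infty$, uniformly over $n\ge2b$, $r$, $m$ and the profile.*

***Examples.*** At medium quality, $m=\beta=b$, $\alpha=b-r$ and $p=b/(n+b-r)$.

- If $n=2b$ and $r=0$, then $\Phi^*=(\frac38\ln3-\frac16)b+O(b^{11/12})$. The price of deciding online is about $0.245$ of a rank per job.
- If $n\sim b^{1+\gamma}$ with $0<\gamma\le1$, then $\Phi^*\sim\gamma\,b\ln b$ whenever a fixed positive fraction of the referents stays. If all resign, $\Phi^*\sim\frac{1+\gamma}2\,b\ln b$.

For $m>b$, RB compares candidates with the whole pool. The lower bound holds a fortiori for a DM who cannot do so. When $n\asymp b$, the upper bound does not need these comparisons either.

**Proposition 2.** *If $n\le Lb$, Theorem 1 also holds for a variant of RB that knows $u_1,\dots,u_b$ and compares candidates only with referents and other candidates.*

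### 5.4 Comparison with the cutoff policy

CCM [6] rejects the first $c$ candidates. Afterwards, having made $l<b$ hires, it hires a candidate when forced to or when he beats a threshold. Depending on the past, this threshold is either the $b$-th best among the referents and the first $c$ candidates, or the $(b-l)$-th best available referent.

**Proposition 3.** *Let $m=b$ and $n\ge2b$, with $b$ larger than an absolute constant. For every $r$ and every feasible cutoff $c$, $\Phi(\mathrm{CCM})\gtrsim b^2$.*

Since $\Psi=O(b\ln b)$, RB improves on the best cutoff by a factor of order at least $b/\ln b$. The factor is of order at least $b$ when $n\asymp a\asymp b$.

## 6 The cold-start limit

When $pa$ is bounded, Theorem 1 leaves an error $O(b)$. We now identify this term when everyone resigns and the candidates are numerous. Let
$$c_0=0,\qquad c_k=1+\sqrt{1+c_{k-1}^2},\qquad \kappa=\lim_{k\to\infty}\big(c_k-k-\tfrac12\ln k\big)\approx0.646 .$$
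The numbers $c_k$ come from the classical problem of choosing $k$ observed uniform variables [8, 5]. We claim no novelty for that ingredient, but derive what we need.

**Theorem 2.** *Let $m=r=b\to\infty$ and $n/b^2\to\infty$. Then*
$$\Phi^*=b\ln b+C_*b+o(b),\qquad C_*=\kappa-1+\tfrac12\ln(2\pi)\approx0.565 .$$
*In the same limit, the least expected rank sum in the classical $b$-choice problem, without referents, is $b(b+1)/2+b\ln b+C_*b+o(b)$.*

## 7 Conclusion

A warm start helps in two ways, which appear as the two factors inside the logarithm of $\Psi$. Past interviews make the first decisions better informed, and available referents make the last decisions less constrained. When both resources are proportional to $n$, the regret per job is bounded, and Theorem 1 gives its limit. We have not optimized the error exponents. The multi-round process of [6], where the profile is itself produced by earlier selections, is not covered here.

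## Appendix – Technical proofs

We repeatedly use that $M/L^2\le\bar P'\le M\lesssim n$ and $\bar P'\ge1$. For $j\le J$, the definition of $J$ gives
$$pM\gtrsim1,\qquad f+a\ge1,\qquad f+\alpha\asymp M .$$

### Proof of Proposition 1

Let $O_j$ be the rank sum of the candidates hired before step $j$, plus the $k$ smallest ranks among the available referents and candidates $j,\dots,n$. Then $O_1$ is the offline cost and $O_{n+1}$ is the policy's cost. So $\Phi=\sum_j\mathbb E(O_{j+1}-O_j)$.

If $k\in\{0,f+1+a\}$, both the increment and $\Lambda$ vanish. Otherwise, let $X$ and $X'$ be the final ranks of candidate $j$ and of the $k$-th best reserve member. The increment is $(X-X')^+$ after a hire and $(X'-X)^+$ after a rejection. If $S$ is the set of accepted relative ranks, its conditional mean is
$$\mathbb E[(X'-X)^+\mid\mathcal F]+\frac1s\sum_{h\in S}\mathbb E[X-X'\mid\mathcal F,h].$$

The sorted scores of the first $s$ people, and the future scores, are independent of $(\mathcal F,h)$. With these fixed, passing from $h$ to $h+1$ exchanges the candidate's score with the next one among the first $s$. His rank does not decrease, and no other rank increases. Thus the summand is nondecreasing in $h$, and $S=\{1,\dots,h_j\}$ is best among sets of its size.

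For that set, the candidate is hired exactly when his score $x$ is below $H$. A loss occurs only for $x$ between $H$ and $T$, and it equals the integrand of $\Lambda$. Finally, $x$ is uniform and independent of $(H,T,R)$. ∎

### Proof of Lemma 1

Take $j\le\min(J,n-1)$, so that $M\ge2$. Let $A_j$ be the hiring indicator. Then $e_{j+1}=Z+(\pi-A_j)$, where $Z=e_j+p-\pi$ is $\mathcal F$-measurable.

By the mean value theorem, $z-p=\rho e_j$ with $1/M\le\rho\le\min(1,L^2/M)$. Hence
$$|Z|\le\Big(1-\frac3{4M}\Big)|e_j|+\zeta_j,\qquad \pi\le p+\frac{C|e_j|}M+\zeta_j .$$
Given $\mathcal F$, the variable $\pi-A_j$ is centered, and its absolute moments of order at least two are at most $\pi$. The binomial expansion gives
$$\mathbb Ee_{j+1}^\nu\le\mathbb EZ^\nu+C\,\mathbb E\big[\pi(1+|Z|)^{\nu-2}\big].$$
By Hölder's inequality, $\|e_{j+1}\|_\nu\le Q+C\|\pi\|_\nu/Q$ for every $Q\ge\max(1,\|Z\|_\nu)$.

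We prove by induction that, for a large constant $D$,
$$\|e_j\|_\nu\le U_j:=D\sqrt{pM_j}+2\sum_{i<j}(M_j/M_{i+1})^{2/3}\|\zeta_i\|_\nu .$$
This holds for $e_1=0$. For the inductive step take $Q=(1-\frac3{4M})U_j+\|\zeta_j\|_\nu$. Then $Q\ge U_j/2\gtrsim D$, so for large $D$,
$$\|e_{j+1}\|_\nu\le\Big(1-\frac3{4M}\Big)U_j+2\|\zeta_j\|_\nu+C'\sqrt{p/M},$$
with $C'$ independent of $D$.

On $[0,\frac12]$ we have $1-\frac34x\le(1-x)^{2/3}$ and $1-\frac35x\le(1-x)^{1/2}$. Since $M_{j+1}=M-1$, the right side is at most $U_{j+1}$ once $3D/20\ge C'$. The lemma follows from $M_{i+1}\ge M_i/2$. ∎

### Proof of Theorem 1

Put
$$d=\min(M,s),\qquad t=pd,\qquad w=\sqrt{p/d},\qquad\omega=\sqrt{p/M}\le w .$$
Note that $w=p/\sqrt t$ and $wd=\sqrt t$. Call step $j$ *regular* if $j\le J$ and $s>n/(2b)$. At such steps, $t\gtrsim1$.

**Step 1: fluctuations of the counts.** Let $\bar R(x)=nx+bG(x)$. We claim that for each $j\le n$ there is a random $\Gamma\ge1$, with $\|\Gamma\|_\nu\lesssim1$ for every $\nu$, such that
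$$|W(p)|\le\Gamma(1+pQ)^{1/2},\qquad |W(x)-W(p)|\le\Gamma(1+Q|x-p|)^{2/3}\quad(0\le x\le1).\tag{1}$$
Here $(W,Q)$ is either $(P-\bar P,M)$ or $(R-\bar R,n)$. The variable $\Gamma$ does not depend on the policy.

A binomial or hypergeometric variable of mean $\mu$ has centered $L^\nu$ norm $O(\sqrt{1+\mu})$. This follows from Bernstein's inequality and from the fact that sampling without replacement is dominated in convex order by sampling with replacement [10].

Fix $x<y$ and put $\delta=y-x$. Let $\hat x,\hat y$ be the fractions of the pool with scores at most $x,y$. The number $I$ of referents with scores in $(x,y]$ is $b(G(\hat y)-G(\hat x))+O(1)$. Extending $g$ by constants outside $[0,1]$, we have
$$|G(\hat y)-G(\hat x)-G(y)+G(x)|\le L|\hat y-\hat x-\delta|+L\delta|\hat x-x| .$$
The right side has norm $O(\sqrt{1+m\delta}/m)$. After multiplication by $c\in\{a,b\}$, its norm is $O(\sqrt{1+c\delta})$, because $c\le m$.

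Given the scores, the number of available referents in $(x,y]$ is hypergeometric with mean $aI/b$. Its deviation from that mean therefore has norm $O(\sqrt{1+a\delta})$. The candidate counts are binomial. Altogether,
$$\|W(y)-W(x)\|_\nu\lesssim\sqrt{1+Q\delta}.$$

As $W(0)=0$, this gives the first part of (1). For the second, consider the grid formed by $0$, $1$ and the points $p+i/Q$ in $[0,1]$. For $\nu>6$, the $\nu$-th moment of the largest ratio $|W(x)-W(p)|/(1+Q|x-p|)^{2/3}$ on this grid is
$$O\Big(\sum_{i\in\mathbb Z}(1+|i|)^{-\nu/6}\Big)=O(1).$$
Between adjacent grid points, the count is monotone and its deterministic approximation changes by $O(1)$. This proves (1). In particular,
$$R(x)\lesssim\Gamma(b+nx).\tag{2}$$

**Step 2: a small loss forces a nearly balanced decision.** Let $j\le J$ and $\varepsilon>0$. By (1), Young's inequality and $1/M\lesssim\omega$,
$$\frac{|P(x)-\bar P(x)|}M+\frac{|R(x)-\bar R(x)|}n\le\varepsilon|x-p|+C_\varepsilon\Gamma^3\omega .$$
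Since $|\bar P(x)-k|\ge M|x-z|/L^2$, we obtain, after rescaling $\varepsilon$,
$$|x-z|\le C\frac{|P(x)-k|}M+\varepsilon|z-p|+C_\varepsilon\Gamma^3\omega\qquad(0\le x\le1).\tag{3}$$
As $|P(T)-k|\le1$, this gives
$$|T-z|\le\varepsilon|z-p|+C_\varepsilon\Gamma^3\omega.\tag{4}$$

Write $D=|H-T|$. Since $\bar R'\ge n$,
$$\Lambda/n\ge D^2/2-2D\big(\varepsilon D+\varepsilon|T-p|+C_\varepsilon\Gamma^3\omega\big).$$
For $\varepsilon\le1/8$, it follows that $D\le\sqrt{8\Lambda/n}+16\varepsilon|T-p|+C_\varepsilon\Gamma^3\omega$. Combining this with (4) for a small fixed $\varepsilon$ yields
$$|H-z|\le\tfrac14|z-p|+C\big(\sqrt{\Lambda/n}+\Gamma^3\omega\big).$$
Now $\mathbb E[H\mid\mathcal F]=\pi$, and $z$ is $\mathcal F$-measurable. Thus every policy satisfies
$$\|\zeta_j\|_2\lesssim\omega_j+\sqrt{\ell_j/n}\qquad(j\le J).\tag{5}$$

**Step 3: the loss of one interview.** Given $\mathcal F$, the variable $H$ is $\mathrm{Beta}(h_j,s-h_j)$, or constant if $h_j\in\{0,s\}$. Its centered $L^\nu$ norm is $O(\sqrt{\pi/s})$, by the representation of a beta variable as a ratio of gamma variables. Moreover, $P(H)$ is an $\mathcal F$-measurable number plus a beta-binomial variable. Hence
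$$\operatorname{Var}(P(H)\mid\mathcal F)=\pi(1-\pi)\frac{fN}{s+1}\le\frac{2M^2\pi}d .\tag{6}$$

At a regular step define
$$B=\mathbb E[P(H)\mid\mathcal F]-k,\qquad\lambda_j=\frac{p(1-p)(n+\beta)}2\cdot\frac{fN}{s(f+\alpha)^2}\lesssim nw^2 .$$
Let $E\in\mathcal F$ and $1\le\theta\le\max(1,t^{1/24})$. Suppose that
$$\big\|(|\pi-p|+|z-p|)\mathbf 1_E\big\|_\nu\lesssim\theta w\quad\text{for every }\nu .$$
We claim that
$$\mathbb E[\Lambda\mathbf 1_E]=\lambda_j\Pr(E)+\frac{n+\beta}{2(f+\alpha)^2}\mathbb E[B^2\mathbf 1_E]+O(nw^2\theta^2t^{-1/6}).\tag{7}$$

Set $Y=w+|H-p|+|T-p|$ and $\eta=\Gamma M^{-1/3}Y^{2/3}+Y^2$. We have $\sqrt{\pi/s}\lesssim w+|\pi-p|$. So (4) and the beta moment bound give $\|Y\mathbf 1_E\|_\nu\lesssim\theta w$ for every $\nu$. Since $Mw\ge\sqrt t$ and $w\le t^{-1/2}$, Hölder's inequality gives
$$\|\eta\mathbf 1_E\|_\nu\lesssim\theta^{2/3}wt^{-1/6}+\theta^2wt^{-1/2}\lesssim\theta wt^{-1/6}.$$

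By (1), the Lipschitz property of $g$, and $MY\gtrsim1$,
$$P(H)-k=(f+\alpha)(H-T)+O(M\eta).$$
For the same reasons, the integrand of $\Lambda$ is $(n+\beta)|x-T|+O(n\eta)$. Integrating and eliminating $H-T$,
$$\Lambda=\frac{n+\beta}{2(f+\alpha)^2}(P(H)-k)^2+O\big(n\eta(Y+\eta)\big).$$
The expectation of the error on $E$ is as claimed in (7). For the main term, condition on $\mathcal F$ and use (6). Replacing $\pi(1-\pi)$ by $p(1-p)$, and $s+1$ by $s$, costs
$$O(n\theta w/d+nw^2/s)=O(nw^2\theta t^{-1/2}).$$
This proves (7).

**Step 4: three summations.** First,
$$\sum_{i<j}(M_j/M_i)^{2/3}w_i\lesssim\sqrt{pM_j}.\tag{8}$$
For the terms with $M_i\le s_i$, use $\sum_{i<j}M_i^{-7/6}\lesssim M_j^{-1/6}$. The other terms have $M_i\ge n/2$, and they contribute $O((M_j/n)^{2/3}\sqrt{pn})=O(\sqrt{pM_j})$.

Second, for $\delta\in\{\frac16,\frac1{12}\}$ and $K\ge0$,
$$\sum_{j\text{ regular},\ t_j\ge K}nw_j^2t_j^{-\delta}\lesssim b(1+K+pa)^{-\delta}.\tag{9}$$
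Indeed, the summand is $np^{1-\delta}d_j^{-1-\delta}$. The $d_j$ run through at most two progressions of step one, and in this sum $d_j\gtrsim a+(1+K)/p$.

Third, fix $K\ge1$. Let $\mathcal J$ be any set of regular steps containing all $j\le J$ with $t_j\ge K$; these steps are regular because $p\le b/n$. Then
$$\sum_{j\in\mathcal J}\lambda_j=\Psi+O_K\big(b/(1+pa)\big).\tag{10}$$
To see this, note that $p(1-p)(n+\beta)\lesssim b$ and
$$\frac{fN}{(N-f)(f+\alpha)^2}=\frac{N^2}{(N+\alpha)^2}\Big(\frac1{N-f}+\frac1{f+\alpha}\Big)-\frac{N\alpha}{(N+\alpha)(f+\alpha)^2}.\tag{11}$$

Suppose that $pa\ge\max(K,2L)$. Then $\mathcal J$ contains all $n$ steps, and $m,\alpha\ge n/b$. Integrating (11) shows that
$$\Psi=\frac{p(1-p)(n+\beta)}2\int_0^n\frac{fN\,df}{(N-f)(f+\alpha)^2}.\tag{12}$$
Each of the three terms in (11) is monotone and $O(1/a)$. The sum therefore differs from (12) by $O(b/a)$, which proves (10) in this case.

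Otherwise we need only an error $O_K(b)$. The last term of (11) contributes $O(b)$, as does the last term of $\Psi$. The set $\mathcal J$ omits $O_K(1/p)$ steps, and on it $1/s$ and $1/(f+\alpha)$ are $O(p)$. Hence
$$\sum_{j\in\mathcal J}\frac1s=\sum_{j=1}^n\frac1{\max(s,n/b)}+O_K(1)=\ln\frac N{\max(m,n/b)}+O_K(1).$$
Likewise, the sum of $1/(f+\alpha)$ is $\ln\frac{n+\alpha}{\max(\alpha,n/b)}+O_K(1)$. This proves (10).

**Step 5: analysis of RB.** We have $|\mathbb E[P(H)\mid\mathcal F]-\mu_{h_j}|\le1$ and $\mu_{h+1}-\mu_h\le1+M/s$. Thus $|B|\le2+M/s\lesssim Mwt^{-1/2}$. At regular steps we shall use only the weaker bound
$$\|B\|_\nu\lesssim Mwt^{-1/6}.\tag{13}$$

At such a step, apply (3) with $x=H$, condition on $\mathcal F$, and use (6):
$$|\pi-z|\le C|B|/M+C\sqrt{\pi/d}+\tfrac1{16}|z-p|+C\omega\,\mathbb E[\Gamma^3\mid\mathcal F].$$
Since $1/d\lesssim w$, we have $C\sqrt{\pi/d}\le\frac1{16}|\pi-p|+C'w$. Using $|\pi-p|\le|\pi-z|+|z-p|$ and rearranging gives $\|\zeta_j\|_\nu\lesssim w_j$.

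Now let $j\le J$ be non-regular. Then $\mu_1>(n-s)/s\ge b$, so $\pi=0$. Also $z\le b/(f+1)\lesssim p\lesssim w$. So $\zeta_j\lesssim w_j$ here too.

Lemma 1 and (8) now give, for every $\nu$,
$$\|e_j\|_\nu\lesssim\sqrt{pM_j}\qquad(j\le\min(J+1,n)).\tag{14}$$
Consequently $\|z-p\|_\nu+\|\pi-p\|_\nu\lesssim w$ for $j\le J$, which is the first assertion of the theorem.

If $J=n$, the second assertion follows from (14) at $j=n$. If $J<n$, then $pM_{J+1}\lesssim1$, so $e_{J+1}$ and $k_{J+1}$ have bounded moments. The second assertion follows because $0\le\tilde A_n-\tilde A_J\le k_{J+1}$ and $(n-J)p\le1$.

At regular steps, (7) with $\theta=1$ and $E$ the whole space, together with (13), gives
$$\ell_j=\lambda_j+O(nw^2t^{-1/6}).\tag{15}$$
By (9) and (10), these steps contribute $\Psi+O(b(1+pa)^{-1/6})$. Other steps exist only if $a\le n/b$, so it suffices to show that they contribute $O(b)$.

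There are at most $n/(2b)$ non-regular steps $j\le J$. At each of them $H=0$, and $T\lesssim\Gamma^3p$ by (4). By (2), $\ell_j\le\mathbb E[TR(T)]\lesssim pb$. Their total is $O(b)$.

The loss of the closing phase is at most the rank sum of the people who get the last $k=k_{J+1}$ jobs. If $k>l$, then $k>n/b$, and this sum is at most $2nk\le2bk^2$.

If $1\le k\le l$, condition on the resignations and all earlier scores. Let $\Gamma'$ be the least number such that, for every $x$, at most $\Gamma'(b+nx)$ referents and earlier candidates have score at most $x$. It is fixed by the conditioning, and it has bounded moments by (2). By [4], each block's choice has expected rank $O(1)$ within its block, hence expected score $O(k/l)$. That score is independent of the remaining candidates outside the block. His conditional expected final rank is therefore
$$O\big((1+\Gamma')(b+nk/l)\big)=O\big((1+\Gamma')bk\big).$$
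In both cases the expected loss is $O(b\,\mathbb E[(1+\Gamma')k^2])=O(b)$. This proves the upper bound.

**Step 6: the lower bound.** Consider any policy. Let $\mathcal J=\{j\le J:t_j\ge K\}$, with $K\ge1$ to be chosen. Define the excess losses
$$\xi_j=(\ell_j-\lambda_j)^+\quad(j\in\mathcal J),\qquad\xi_j=\ell_j\quad(j\notin\mathcal J).$$
We show that, up to the stated error, a saving relative to $\lambda_j$ must be paid for by a larger excess earlier. Until $K$ is fixed, the constants do not depend on it.

By (5), $\|\zeta_i\|_2\lesssim w_i+\sqrt{\xi_i/n}$ for $i\le J$. Apply Lemma 1 and (8), and then the Cauchy–Schwarz inequality with $\sum_{i<j}(M_j/M_i)^{7/6}\lesssim M_j$. This gives
$$\mathbb Ee_j^2\lesssim pM_j+\frac{M_j}n\sum_{i<j}(M_j/M_i)^{1/6}\xi_i\qquad(j\le\min(J+1,n)).\tag{16}$$

Take $j\in\mathcal J$ with $\ell_j<\lambda_j$. Then $\|\zeta_j\|_2\lesssim w$, so
$$\mathbb E\big(|\pi-p|+|z-p|\big)^2\lesssim w^2+\mathbb Ee_j^2/M^2 .$$
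Apply (7) with $\theta=t^{1/24}$ and $E=\{|\pi-p|+|z-p|\le\theta w\}$. Drop the nonnegative term in $B$, and bound $\Pr(E^c)$ by Chebyshev's inequality. We obtain
$$(\lambda_j-\ell_j)^+\lesssim n\,t_j^{-1/12}\big(w_j^2+\mathbb Ee_j^2/M_j^2\big),\tag{17}$$
which also holds trivially for the other $j\in\mathcal J$.

Insert (16) and sum over $\mathcal J$. By (9) and $\sum_{j>i}M_j^{-1}(M_j/M_i)^{1/6}\lesssim1$,
$$\sum_{j\in\mathcal J}(\lambda_j-\ell_j)^+\le Cb(1+pa)^{-1/12}+CK^{-1/12}\sum_i\xi_i .$$
Fix $K$ so that $CK^{-1/12}\le\frac12$. Proposition 1 and (10) give
$$\Phi\ge\sum_{j\in\mathcal J}\lambda_j+\sum_i\xi_i-\sum_{j\in\mathcal J}(\lambda_j-\ell_j)^+\ge\Psi-Cb(1+pa)^{-1/12}+\frac12\sum_i\xi_i .\tag{18}$$
This proves the lower bound.

For the final assertion, let $b\to\infty$ with $n\ge2b$, so that $p\le\frac12$. By passing to subsequences, we may assume that $pa$ tends to infinity or stays bounded. In the first case, (12) gives $\Psi\gtrsim b$, and the errors are $o(b)$. In the second, $\alpha=O(n/b)$, so $\Psi\gtrsim b\ln b$ for large $b$, and the errors are $O(b)$. ∎

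### Proof of Proposition 2

In Definition 2, restrict the threshold $h$ to $0$, $s$, and the positions of the referents among the $s-1$ earlier people. The position of referent $i$ is $u_i$ plus the number of earlier candidates who beat him. Hence this rule uses only the permitted comparisons. It remains feasible, and it still rejects at non-regular steps $j\le J$. So only (13) needs to be checked.

Let $\Delta$ be the length of the longest of the $b+1$ intervals into which the referents' scores cut $[0,1]$. Consecutive allowed thresholds $h<h'$ satisfy $(h'-h)/s\le\mathbb E[\Delta\mid\mathcal F]$. Therefore $|B|\le2+M\,\mathbb E[\Delta\mid\mathcal F]$.

By Assumption 3, each interval consists of $O(m/b)$ consecutive spacings of the pool, so its length has $L^\nu$ norm $O(1/b)$. For $\nu\ge3$ this gives $\|\Delta\|_\nu\lesssim b^{-1+1/\nu}\le b^{-2/3}$. Finally, $p\gtrsim1$ and $t\lesssim b$, so $wt^{-1/6}=pt^{-2/3}\gtrsim b^{-2/3}$. As $Mwt^{-1/6}\ge t^{1/3}\gtrsim1$, (13) follows. ∎

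### Proof of Proposition 3

Rank the available referents and the candidates among themselves. Using these ranks can only reduce the regret. With them, each selected rank $i>b$ contributes $i-b$, and each unselected rank $i\le b$ contributes $b-i$.

If $c\ge n/20$, each rank belongs to one of the first $c$ candidates with probability $c/(n+a)\ge1/30$. Hence $\Phi\ge b(b-1)/60$.

If $c<n/20$, let $\vartheta$ be the $\lceil0.95b\rceil$-th smallest score among the first $b+c\le0.55n$ people. While $l\le b/20$, the threshold of CCM is at least $\vartheta$. By binomial concentration, the following hold with probability $1-o(1)$ as $b\to\infty$, uniformly in the parameters:

- $\vartheta\ge1.7b/n$;
- at least $b/20$ candidates after the cutoff have scores below $b/n$, so at least $\lfloor b/20\rfloor$ hires occur;
- at least $1.3b$ candidates have scores below $1.4b/n$.

Given the resignations and the earlier scores, a hired candidate's score is uniform below the current threshold, taken to be $1$ for a forced hire. On the first event, each of the first $\lfloor b/20\rfloor$ hires therefore has score above $1.4b/n$ with conditional probability at least $3/17$. On the third event, each such hire contributes at least $0.3b$. Thus
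$$\Phi\ge\big(\tfrac3{17}-o(1)\big)\lfloor b/20\rfloor\cdot0.3b .\qquad∎$$

### Proof of Theorem 2

**The uniform selection problem.** Let $V(l,k)$ be the least expected sum when $k$ of $l$ independent observed uniform variables are chosen online. The block rule gives $V(l,k)\lesssim k^2/l$. We claim that, for fixed $k$,
$$lV(l,k)\to v_k:=c_k^2/2 .$$

This is trivial for $k=0$. For $k\ge1$ and large $l$, the difference $V(l,k)-V(l,k-1)$ lies in $[0,1]$. The optimality equation then reads
$$V(l+1,k)=V(l,k)-\tfrac12\big(V(l,k)-V(l,k-1)\big)^2 .$$
By induction on $k$, the bounded sequence $y_l=lV(l,k)$ satisfies
$$y_{l+1}-y_l=\frac{y_l-\frac12(y_l-v_{k-1})^2+o(1)}l,\qquad\liminf_l y_l\ge\max(v_{k-1},1).$$
The function $y-\frac12(y-v_{k-1})^2$ is positive on $[\max(v_{k-1},1),v_k)$ and negative beyond $v_k$. Since the steps tend to zero and $\sum1/l$ diverges, $y_l\to v_k$.

Next, $c_k\ge k$ and $c_{k+1}-c_k=1+1/(2c_k)+O(k^{-3})$. This first gives $c_k=k+O(\ln k)$. Substituting that estimate shows that the limit $\kappa$ exists. Consequently
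$$v_k-\tfrac12k(k+1)=k\big(\tfrac12\ln k+\kappa-\tfrac12+o(1)\big).\tag{19}$$

**Splitting the horizon.** Here $a=0$ and $p=b/n$. Fix a large integer $K$ and put $l=\lfloor K/p\rfloor$. Call a step *early* if $ps<K$, *late* if it is among the last $l$, and *middle* otherwise. We let $b\to\infty$ first, and then $K\to\infty$.

For the upper bound, use RB before the late steps and then continue optimally. For the lower bound, take an optimal policy. By (18) and the upper bound of Theorem 1, that policy has $\sum_i\xi_i\lesssim b$. So (16) and (17) give, with absolute constants,
$$\mathbb Ee_j^2\lesssim pM_j\quad(j\le n-l+1),\qquad(\lambda_j-\ell_j)^+\lesssim nw_j^2t_j^{-1/12}\quad(j\text{ middle}).\tag{20}$$

**Middle steps.** Now $\lambda_j=\frac12p(1-p)N(1/s+1/f)$, whose sum over these steps is $b\ln(b/K)+o(b)$. By (9), (15) and (20), this is their contribution to both bounds, up to $O(bK^{-1/12})$.

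**Early steps.** Use the notation $X,X'$ from the proof of Proposition 1. The reserve consists only of future candidates, whose ranks form a uniform subset. Thus, for $1\le k\le f$ and given the relative rank $i$, the conditional means of $X$ and $X'$ are $i(N+1)/(s+1)$ and $k(N+1)/(f+1)$.

Let $X''$ be the rank of the $k$-th best future candidate when candidate $j$ is left out. It is the $k$-th element of a uniform $f$-subset of $\{1,\dots,N-1\}$. Averaging over the $N$ possible positions of candidate $j$,
$$\mathbb E[(X'-X)^+\mid\mathcal F]=\frac{\mathbb E[X''(X''+1)\mid\mathcal F]}{2N}=\frac{(N+1)k(k+1)}{2(f+1)(f+2)} .$$
The conditional loss of the threshold $h$ is therefore exactly
$$\frac{N+1}2\left[\frac{k(k+1)}{(f+1)(f+2)}-\frac{2hk}{s(f+1)}+\frac{h(h+1)}{s(s+1)}\right].\tag{21}$$

Since $pm\to0$, for each $\tau\in(0,K)$ we may consider the step with $s=\lceil\tau/p\rceil$. By (14) and (20), $k/(pf)\to1$ in probability under both policies. After division by $np^2/2$, the coefficients of the quadratic (21) converge to those of
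$$1-2h/\tau+h(h+1)/\tau^2 .$$
This is minimized over integers $h\ge0$ at $h=\lfloor\tau\rfloor$. RB uses $h=\lfloor ks/(f+1)\rfloor$, which converges in probability to $\lfloor\tau\rfloor$ for non-integer $\tau$. Its normalized loss is bounded, because $h/s\le b/(f+1)\lesssim p$.

Apply Fatou's lemma for the lower bound and bounded convergence for the upper bound. In both, the early steps contribute, up to $o(b)$,
$$\frac b2\int_0^K\Big(1-\frac{2\lfloor\tau\rfloor}\tau+\frac{\lfloor\tau\rfloor(\lfloor\tau\rfloor+1)}{\tau^2}\Big)d\tau=\frac b2\big(2K-1-2K\ln K+2\ln K!\big).$$
By Stirling's formula, this is $\frac b2\big(\ln(2\pi K)-1+O(1/K)\big)$.

**Late steps.** Suppose $k$ jobs remain when these steps begin. The remaining relative ranks are independent and can be written as $h=\lceil sU\rceil$, with independent uniform variables $U$. Conversely, the DM can generate such variables from the relative ranks by randomizing. A hire has conditional expected rank $(N+1)h/(s+1)=(N+1)U+O(1)$. Subtracting the offline cost, the optimal expected remaining loss is
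$$(N+1)\Big(V(l,k)-\frac{k(k+1)}{2(l+1)}\Big)+O(k).$$
This is always nonnegative and $O(bk^2)$. For fixed $k$ it equals $\frac bK\big(v_k-\frac12k(k+1)\big)+o(b)$.

For the optimal policy, (20) gives $\Pr(|k-K|>K^{3/4})\lesssim K^{-1/2}$. For RB, (14) with large $\nu$ gives $\mathbb E[k^2\mathbf 1\{|k-K|>K^{3/4}\}]\lesssim1/K$. By (19), the late steps contribute
$$b\big(\tfrac12\ln K+\kappa-\tfrac12\big)$$
to both bounds, up to $o(b)+\varepsilon_Kb$, where $\varepsilon_K\to0$ as $K\to\infty$.

In the sum of the three contributions, the terms in $\ln K$ cancel. Letting $K\to\infty$ gives $\Phi^*=b\ln b+C_*b+o(b)$.

**The classical problem.** Let $S(n,b)$ be its optimal expected rank sum. The present WSSP is the classical problem on $N$ people in which the first $b$ must be rejected. The DM may also ignore those $b$ people and use a classical policy on the $n$ candidates. Hence
$$S(N,b)\le\Phi^*+\frac{N+1}{n+1}\cdot\frac{b(b+1)}2\le\frac{N+1}{n+1}\,S(n,b).$$
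Here $(N+1)/(n+1)=1+o(1/b)$. The right inequality gives the lower bound for $S(n,b)$. The left one, applied with $n-b$ candidates, gives the upper bound. ∎
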